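# A Short Proof for the Component, Benders, and Degree Inequalities of the Capacitated Vertex Separator Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an undirected graph and an integer $b\ge 1$, we consider the vertex sets whose deletion leaves no connected component with more than $b$ vertices. Furini, Ljubić, Malaguti, and Paronuzzi obtained three families of valid inequalities for these sets from three different bilevel reformulations. They also compared the families and separated them at integer points in polynomial time. We give a short, self-contained proof of these results. It rests on one inequality for trees, proved by a one-paragraph induction. For each tree with more than $b$ vertices, this inequality dominates the inequalities of all three families, even after their coefficients are tightened. We also treat the separation of untightened Benders inequalities at fractional points and the min-max version of the problem. No bilevel reformulation, linear programming duality, or result on vertex cuts is used.

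**Keywords:** vertex separators • valid inequalities • trees • separation

## 1. Introduction

We are concerned with the following problem of Borndörfer et al. (1998).

**Definition 1 (Capacitated Vertex Separator Problem).** Let $G=(V,E)$ be a simple undirected graph, and let $k\ge2$ and $b\ge1$ be integers. The *capacitated vertex separator problem* (CVSP) is to find a smallest set $S\subseteq V$ such that the components of $G-S$ can be distributed among $k$ possibly empty *shores* of at most $b$ vertices each.

Furini et al. (2022) solve the CVSP by branch-and-cut, with one binary variable per vertex. Their main theoretical result concerns three families of cuts, called *component*, *Benders*, and *degree* inequalities, and each family is given its own derivation. We show that one elementary argument suffices.

### 1.1. Notation

For $\boldsymbol x\in\{0,1\}^V$, let $S=\{v: x_v=1\}$. Let $\Phi(\boldsymbol x)$ be the number of vertices in a largest component of $G-S$, with $\Phi(\boldsymbol x)=0$ if $S=V$.

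A *tree* is any subgraph $T$ of $G$ that is a tree. We write $|T|$ for its number of vertices and $v\in T$ for $v\in V(T)$. A tree is *oversized* if $|T|>b$. The *branches* of $T$ at $v$ are the components of $T-v$, and $\mathcal B_T(v)$ is the set of these branches. There are $\deg_T(v)$ of them, and their sizes add up to $|T|-1$. The size of a largest branch is $\mathrm{comp}_T(v)$, which is $0$ if $|T|=1$.

### 1.2. Paper Contributions

The central results of Furini et al. (2022) are spread over several statements, which we collect as Theorem 1 in Section 2. Their derivation has four parts:

- The component inequalities come from penalizing an integer program for the follower. The key step, that single-vertex losses add up to at least the joint loss, is asserted there without a detailed argument.
- The Benders inequalities come from dualizing an extended formulation and reading the dual solutions as flows.
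- The degree inequalities come from a result of Furini et al. (2020) on the $k$-vertex cut problem.
- The domination of Benders inequalities by component inequalities is proved by cases on the position of a largest branch.

In Section 3, we replace these arguments by one induction and a comparison of coefficients. Section 4 deals with separation, Section 5 with the min-max problem, and Section 6 concludes. The bin-packing constraints and the experiments of Furini et al. (2022) are independent of these proofs and are not revisited.

### 1.3. Literature Review

The three families, and the idea of charging a vertex with the loss caused by deleting it alone, are due to Furini et al. (2022). Bounding a joint effect by a sum of individual effects is the standard inequality for submodular functions (Nemhauser et al. 1978). Our Proposition 1 follows this pattern, although its proof is direct. When the tree is a star, it gives the star inequality that goes back to Borndörfer et al. (1998).

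For edge deletion, subtree weights already appear as coefficients in the knapsack tree inequalities of Ferreira et al. (1996). Papazaharias and Walteros (2021) relate projections of compact graph partitioning models to subtrees. For vertex deletion with no limit on the number of shores, polyhedral studies were carried out by Oosten et al. (2007) and Ben-Ameur et al. (2015). The shortest-path argument of Section 4.2 is of the kind used for the metric formulations in the latter work, and we do not claim that technique as new.

We have not seen inequality (4) below stated elsewhere, but we have not compared it with every family in these polyhedral studies. It serves here as a means of proof.

## 2. The Inequalities of the Canonical Formulation

Whatever the value of $k$, the incidence vector of a feasible CVSP solution satisfies $\Phi(\boldsymbol x)\le b$. This is the only property of feasible solutions that we use.

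All three families consist of inequalities

$$\sum_{v\in T} w_v x_v\ \ge\ |T|-b, \tag{1}$$

where $T$ is an oversized tree, or equivalently a spanning tree of a connected subgraph with more than $b$ vertices. The coefficient $w_v$ is one of the following:

$$
\begin{aligned}
c_v&=|T|-\mathrm{comp}_T(v) &&\text{(component inequality)},\\
a^l_v&=\text{flow into } v+\text{flow out of } v &&\text{(Benders inequality)},\\
d_v&=b(\deg_T(v)-1)+1 &&\text{(degree inequality)}.
\end{aligned}\tag{2}
$$

In the second line, a root $l\in T$ sends one unit of flow along $T$ to every other vertex of $T$.

*Tightening* (1) means replacing each $w_v$ by $\min\{w_v,|T|-b\}$. Of two inequalities (1) on the same tree, one *dominates* the other if none of its coefficients is larger. In that case, it implies the other for all $\boldsymbol x\ge\boldsymbol 0$.

**Theorem 1** (Furini et al. 2022, propositions 3 and 6–8, section 3.3, and observations 2–4). *Let $G$ be a graph and $b\ge1$ an integer.*

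*(i) All component, Benders, and degree inequalities, tightened or not, hold for every binary $\boldsymbol x$ with $\Phi(\boldsymbol x)\le b$. In particular, they are valid for the CVSP.*

*(ii) For every oversized tree and every root, the component inequality dominates the Benders inequality. In general, the degree inequality on the same tree is comparable with neither. Both statements remain true after tightening.*

*(iii) At binary points, each of the three families can be separated exactly in $O(|V|+|E|)$ time.*

For the component and degree inequalities, the original version of (iii) claims only polynomial time.

## 3. A Common Source for the Three Families

### 3.1. Capped Branch Inequalities

For a tree $T$ and $v\in T$, we count each branch at $v$ only up to the capacity, and set

$$m_T(v)=1-b+\sum_{B\in\mathcal B_T(v)}\min\{b,|B|\}. \tag{3}$$

Two properties follow at once.

(a) *If $T$ is oversized, then $m_T(v)\ge1$.* This is clear if some branch has at least $b$ vertices. Otherwise, $m_T(v)=|T|-b$.

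(b) *If $T'$ is a subtree of $T$ containing $v$, then $m_{T'}(v)\le m_T(v)$.* Indeed, distinct branches of $T'$ at $v$ lie in distinct branches of $T$ at $v$.

**Proposition 1.** *If $\boldsymbol x$ is binary with $\Phi(\boldsymbol x)\le b$, then every oversized tree $T$ satisfies*

$$\sum_{v\in T} m_T(v)\,x_v\ \ge\ |T|-b. \tag{4}$$

**Proof.** We use induction on $|T|$. Because $T$ is connected and oversized, it contains a vertex $v$ with $x_v=1$. Every branch $B$ at $v$ satisfies

$$\sum_{u\in B} m_T(u)\,x_u\ \ge\ |B|-\min\{b,|B|\}.$$

This follows from (a) if $|B|\le b$, and from (b) and the induction hypothesis if $|B|>b$. We add these inequalities to (3). The minima cancel, leaving

$$\sum_{u\in T} m_T(u)\,x_u\ \ge\ 1-b+\sum_{B\in\mathcal B_T(v)}|B|\ =\ |T|-b. \qquad\square$$

To see where (3) comes from, call $\max\{0,|C|-b\}$ the *excess* of a component $C$. For an oversized tree $T$, the coefficient $m_T(v)$ is the amount by which deleting $v$ lowers the total excess. A feasible solution must remove all of it.

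### 3.2. Comparison of the Coefficients

**Proof of Theorem 1(i) and (ii).** Let $T$ be oversized, so that $|T|\ge2$. We bound each minimum in (3) by one of its two arguments.

- Taking $b$ for every branch gives $m_T(v)\le d_v$.
- Taking $b$ for one largest branch and $|B|$ for the others gives $m_T(v)\le c_v$.
- Taking $|B|$ for every branch gives $m_T(v)\le |T|-b$.

Next, root $T$ at $l$, and let $s_v$ be the number of descendants of $v$, including $v$. A vertex $v\ne l$ receives $s_v$ units of flow and passes on $s_v-1$. Its branch containing $l$ has $|T|-s_v$ vertices, so $c_v\le s_v$. Hence

$$c_v\le s_v\le 2s_v-1=a^l_v\quad(v\neq l),\qquad\quad c_l\le |T|-1=a^l_l. \tag{5}$$

Thus the component inequality dominates the Benders inequality, and tightening preserves this. Moreover, (4) dominates all three inequalities and their tightened versions, so Proposition 1 gives (i).

For the incomparability, take $b=3$, the path $v_1\cdots v_9$, and $l=v_5$. The right-hand side is $6$, and the coefficients are as follows.

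| | $v_1,v_9$ | $v_2,v_8$ | $v_3,v_7$ | $v_4,v_6$ | $v_5$ |
|---|---|---|---|---|---|
| Component | 1 | 2 | 3 | 4 | 5 |
| Benders | 1 | 3 | 5 | 7 | 8 |
| Degree | 1 | 4 | 4 | 4 | 4 |
| Inequality (4) | 1 | 2 | 3 | 4 | 4 |

Among the three families, the degree coefficient is strictly the largest at $v_2$ and strictly the smallest at $v_5$. Tightening only changes the entries $7$ and $8$ to $6$, so this remains true. $\square$

The table also shows that (4) can dominate all three tightened inequalities strictly.

## 4. Separation Routines

### 4.1. Separation at Integer Points

**Proof of Theorem 1(iii).** A graph search in $G-S$ finds a spanning tree of each component. If none of these trees is oversized, then $\Phi(\boldsymbol x)\le b$, and by (i) no inequality is violated. If one of them, $T$, is oversized, then $\boldsymbol x$ vanishes on $T$ and violates every inequality (1) on $T$.

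To write down the cut, root $T$ at any vertex $l$ and compute the numbers $s_v$ from the leaves upward. The branches at $v$ have sizes $s_u$, for the children $u$ of $v$, together with $|T|-s_v$ if $v\ne l$. By (2) and (5), all coefficients are obtained in $O(|T|)$ time. $\square$

The same routine separates (4). Isolated vertices lie in no oversized tree, and once they are discarded the running time is $O(|E|)$.

### 4.2. Separation of Benders Inequalities at Fractional Points

This section and the next are not needed for Theorem 1. They recover accompanying results of Furini et al. (2022).

Those authors obtain the Benders inequalities from the following system, based on a model of Shen et al. (2012). For every $l\in V$, it requires

$$\sum_{u\in V}\sigma_{ul}\le b,\qquad \sigma_{ll}\ge1,\qquad \sigma_{ul}\ge0\ \ (u\in V),\qquad |\sigma_{ul}-\sigma_{vl}|\le x_u+x_v\ \ (uv\in E). \tag{6}$$

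They separate fractional points by linear programming. Shortest paths are enough. Given $\boldsymbol x\ge\boldsymbol 0$, assign length $x_u+x_v$ to each edge $uv$, and let $\mathrm{dist}$ be the resulting distance, infinite between different components of $G$. Set

$$F_l(\boldsymbol x)=\sum_{u\in V}\max\{0,\,1-\mathrm{dist}(l,u)\}.$$

**Proposition 2.** *For $\boldsymbol x\ge\boldsymbol 0$, the following are equivalent:*

1. *System (6) has a solution $\boldsymbol\sigma$.*
2. *$F_l(\boldsymbol x)\le b$ for all $l\in V$.*
3. *$\boldsymbol x$ satisfies all untightened Benders inequalities.*

*If these conditions fail, a violated Benders inequality is found by at most $|V|$ single-source shortest-path computations.*

**Proof.** Summing the edge constraints of (6) along a shortest path shows that every solution has $\sigma_{ul}\ge\max\{0,1-\mathrm{dist}(l,u)\}$. By the triangle inequality, these lower bounds themselves satisfy the last three groups of constraints. Hence conditions 1 and 2 are equivalent.

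Let $T$ be rooted at $l$, and let $\mathrm{len}_T(u)$ be the length of its path from $l$ to $u$. The unit of flow sent to $u$ contributes exactly $\mathrm{len}_T(u)$ to $\sum_v a^l_vx_v$. The Benders inequality therefore reads

$$\sum_{u\in T}\bigl(1-\mathrm{len}_T(u)\bigr)\le b.$$

The left-hand side is at most $F_l(\boldsymbol x)$. It equals $F_l(\boldsymbol x)$ when $T$ is a shortest-path tree on $\{u:\mathrm{dist}(l,u)<1\}$. If $F_l(\boldsymbol x)>b$, this tree is oversized, because each term is at most one. This proves the equivalence of conditions 2 and 3, as well as the last claim. $\square$

For binary $\boldsymbol x$, the value $F_l(\boldsymbol x)$ is $1$ if $l\in S$, and otherwise it is the size of the component of $l$ in $G-S$. Thus (6) is solvable exactly when $\Phi(\boldsymbol x)\le b$.

## 5. Extension to the Min-Max Problem

In the min-max problem of Shen et al. (2012), the number of deleted vertices is limited, and one minimizes a variable $\lambda$ subject to $\lambda\ge\Phi(\boldsymbol x)$. The extension by Furini et al. (2022, proposition 2 and section 5.1) rests on the following formula. Our proof of it is a union bound and does not use Proposition 1.

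**Proposition 3.** *For every binary $\boldsymbol x$,*

$$\Phi(\boldsymbol x)=\max_T\Bigl\{|T|-\sum_{v\in T}\bigl(|T|-\mathrm{comp}_T(v)\bigr)x_v\Bigr\}, \tag{7}$$

*where $T$ ranges over all trees of $G$.*

**Proof.** Fix $T$. For each $v\in S\cap V(T)$, let $L_v$ be a largest branch at $v$, taken to be empty if $|T|=1$. Let $W$ be the set of vertices of $T$ that lie in every $L_v$.

The set $W$ avoids $S$, because $v\notin L_v$. The path in $T$ between two vertices of $W$ stays in every $L_v$, and hence in $W$. Therefore $|W|\le\Phi(\boldsymbol x)$. Each $L_v$ misses $|T|-\mathrm{comp}_T(v)$ vertices of $T$, so the expression in braces is at most $|W|$.

Equality in (7) is attained by a spanning tree of a largest component of $G-S$, or by a single vertex if $S=V$. $\square$

Consequently, at binary points, $\lambda\ge\Phi(\boldsymbol x)$ is equivalent to the component inequalities on all trees, with $\lambda$ in place of $b$. By (5), the corresponding Benders inequalities are valid for all trees with at least two vertices.

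## 6. Conclusions

The component, Benders, and degree inequalities are all weakenings of (4), which follows by deleting one vertex of a tree and applying induction to its branches. At integer points, (4) can be separated in linear time. We have not tested whether its smaller coefficients speed up a branch-and-cut algorithm, and we make no claim about separating it at fractional points.
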